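\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\EM}{\mathcal E}
\newcommand{\WM}{\mathcal W}
\newcommand{\NM}{\mathcal N}
\newcommand{\ed}{d_{\mathrm{eff}}^{\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\title{Can Subsampled Newton-Type Methods Keep Their Global Rate\\ for Every Convex Loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Zhang proved that the subsampled Newton method has a linear rate independent of the condition number once it samples $\tilde O(\mu^\gamma\ed)$ data points, where $\ed$ is the effective dimension and $\mu^\gamma$ the ridge coherence. Their guarantee is global only for quadratic losses. We obtain a global rate of this kind for every twice continuously differentiable convex loss. Let $D$ be the largest value of $\mu^\gamma\ed$ on a sublevel set of the objective. Each iteration of our method uses one full gradient and $\tilde O(D/\eps^2)$ uniform samples, and multiplies a bound on the optimality gap by $\eps$. The condition number enters only through logarithms, and no Lipschitz, self-concordance or stability condition is imposed on the Hessian. The method minimizes subsampled Bregman divergences in place of quadratic models; we show that the usual Newton update cannot achieve this rate. The sample size of one iteration is optimal up to logarithms. The result extends to distributed problems and to non-smooth regularizers.
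\end{abstract}

\section{Introduction}

Given features $x_1,\dots,x_n\in\RB^d$, convex and twice continuously differentiable losses $l_j:\RB\to\RB$, and $\gamma>0$, consider
\begin{equation}\label{problem}
\min_{w\in\RB^d}\ G(w):=F(w)+r(w),\qquad
F(w):=\frac1n\sum_{j=1}^n l_j(x_j^Tw)+\frac\gamma2\|w\|^2 ,
\end{equation}
where $r$ is proper, closed and convex. Write $w^\star$ for the minimizer, $G^\star$ for the minimum, and $\Delta_t=w_t-w^\star$ for the error of the $t$-th iterate.

The cost of first-order methods for \eqref{problem} grows polynomially with the condition number $\kappa$. The Sub-Sampled Newton (SSN) method \cite{roosta} tries to avoid this by combining the full gradient with a Hessian estimated from $s\ll n$ data points. Li, Wang and Zhang \cite{li} showed that $s$ may be smaller than $d$. For quadratic losses, their main theorem states that with probability $1-\delta$,
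\begin{equation}\label{eq:old}
s=\Theta\Big(\frac{\mu^\gamma\ed}{\eps^2}\log\frac{\ed}{\delta}\Big)
\quad\text{uniform samples give}\quad
\|\Delta_t\|\le\eps^t\sqrt\kappa\,\|\Delta_0\| .
\end{equation}
For other losses they assume an $L$-Lipschitz Hessian $H$. Their bound then contracts only within distance $\sigma_{\min}(H)/L$ of $w^\star$.

Later work has sharpened the quadratic and local rates \cite{less,niu} and made them superlinear by averaging Hessians \cite{na}. The global results that we know of pay for non-quadratic losses in one of two ways. Some have an iteration count or a sample size that is polynomial in a condition number \cite{roosta,na,spag}. The others restrict the shape of the loss, through Hessian stability \cite{karimireddy,promise}, a form of self-concordance \cite{lacotte,marteau,carmon}, or growth conditions \cite{jlls}.

\subsection{Our contributions}

The quantity $\mu^\gamma\ed$ measures how evenly the curvature at a single point is shared among the data. It does not limit how much the curvature changes from one point to another. We ask:
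\begin{center}
\emph{Is a bound on $\mu^\gamma\ed$ alone enough for a fast global rate?}
\end{center}
We show that it is. Let $D$ bound $\mu^\gamma\ed$ on a sublevel set of $G$, and let $\tilde O$ hide logarithmic factors, including powers of $\log\kappa$.
\begin{itemize}
\item Section~\ref{sec:ssbn} treats $r=0$. With one gradient and $\tilde O(D/\eps^2)$ samples per iteration, the optimality gap decays as $\eps^t$ from any starting point, for all losses in \eqref{problem}. We also prove three lower bounds. The sample size of one iteration is optimal up to logarithms. SSN can need $\Omega(\sqrt\kappa)$ iterations even with the exact Hessian. Approximating the Hessian at all points at once can require $\Omega(D^2)$ samples.
\item Section~\ref{sec:dist} gives a distributed method with logarithmically many rounds of communication and $\tilde O(D)$ data points per machine.
\item Section~\ref{sec:prox} gives the same rate for non-smooth $r$.
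\end{itemize}
Section~\ref{sec:inexact} allows inexact subproblem solutions and bounds their cost. All proofs are in the appendices.

The gain over \eqref{eq:old} is the passage from quadratic losses to all convex losses. For quadratic losses \eqref{eq:old} remains preferable: it has fewer logarithms, needs half as many iterations for a given $\eps$, and solves only linear systems.

\section{Notation and Preliminary}\label{sec:notation}

\paragraph{Basic notation.}
We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $H(w)=\nabla^2F(w)$ and $g_t=\nabla F(w_t)$. The letter $C$ denotes an absolute constant that may change between statements.

\paragraph{Ridge leverage scores, effective dimension and coherence.}
We use the definitions of \cite{li}, with the dependence on $w$ made explicit:
\[
\lambda_j(w)=\frac1n\,l_j''(x_j^Tw)\,x_j^TH(w)^{-1}x_j,\qquad
\ed(w)=\sum_{j=1}^n\lambda_j(w),\qquad
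\mu^\gamma(w)\,\ed(w)=n\max_j\lambda_j(w).
\]

\paragraph{Sampling and Bregman divergence.}
Fix positive probabilities $p_1,\dots,p_n$; uniform sampling means $p_j=1/n$. A \emph{batch} $S$ is a list of $b$ independent draws from $p$. Put
\[
f_j(w)=\frac{l_j(x_j^Tw)}{np_j},\qquad F_S(w)=\frac1b\sum_{j\in S}f_j(w)+\frac\gamma2\|w\|^2 .
\]
For differentiable $f$, let $B_f(u,w)=f(u)-f(w)-\nabla f(w)^T(u-w)$. We abbreviate $B=B_F$ and $B_S=B_{F_S}$.

\paragraph{Error measure.}
For $w\in\operatorname{dom}r$, define
\begin{equation}\label{eq:energy}
\EM(w)=\nabla F(w)^T(w-w^\star)+r(w)-r(w^\star)=G(w)-G^\star+B(w^\star,w).
\end{equation}
Optimality of $w^\star$ gives $G(w)-G^\star\ge B(w,w^\star)$. Hence
\begin{equation}\label{eq:energylower}
\EM(w)\ge G(w)-G^\star,\qquad \EM(w)\ge B(w,w^\star)+B(w^\star,w)\ge\gamma\|w-w^\star\|^2 .
\end{equation}
For quadratic losses and $r=0$, we have $\EM(w_t)=\Delta_t^TH\Delta_t$, the quantity tracked in \cite{li}. An upper bound on $\EM(w_0)$ is easy to compute. If $\zeta\in\partial r(w_0)$, then $\EM(w_0)\le\|g_0+\zeta\|\,\|\Delta_0\|$, so \eqref{eq:energylower} gives $\EM(w_0)\le\|g_0+\zeta\|^2/\gamma$.

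\paragraph{Parameters on a sublevel set.}
For $E>0$, the set $\WM(E)=\{w:G(w)\le G^\star+4E\}$ is compact and convex. We call $D\ge1$ and $\kappa\ge2$ \emph{valid at level $E$} if, for some $\alpha>0$,
\begin{equation}\label{eq:valid}
\lambda_j(w)\le Dp_j,\qquad \alpha I\preceq H(w)\preceq\kappa\alpha I
\qquad\text{for all }w\in\WM(E),\ j\in[n].
\end{equation}
Valid parameters always exist, by compactness. For uniform sampling, the first condition says exactly that $\mu^\gamma(w)\,\ed(w)\le D$ on $\WM(E)$. Since $\nabla^2f_j$ has rank at most one, the first condition is equivalent to
\begin{equation}\label{eq:relative}
\nabla^2f_j(w)\preceq D\,H(w)\qquad\text{on }\WM(E).
\end{equation}

\section{Sub-Sampled Bregman--Newton (SSBN)}\label{sec:ssbn}

\subsection{Algorithm description}

The theorems of this section take $r=0$, but we include $r$ in the algorithm for later use. The inputs are $w_0$, a positive bound $E_0\ge\EM(w_0)$, parameters $D,\kappa$ valid at level $E_0$, and a rate $\eps$. Set
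\[
J=\lceil\log_2\kappa\rceil,\qquad \eta=\frac{\eps}{96J},\qquad \tau_k=2^{-k}.
\]
Iteration $t$ starts from $w=w_t$ and $E=\eps^tE_0$.
\begin{enumerate}
\item Compute $g=\nabla F(w)$. Draw a batch $S$ and define the trust region
\begin{equation}\label{eq:K}
K=\big\{u:\ g^T(u-w)+2B_S(u,w)+r(u)-r(w)\le2E\big\}.
\end{equation}
\item Set $u_0=w$. For $k=0,\dots,J-1$, draw a fresh batch $S_k$ and let $u_{k+1}$ minimize
\begin{equation}\label{eq:model}
M_k(u)=g^T(u-w)+B_{S_k}(u,w)+r(u)\qquad\text{over}\qquad K_k=u_k+\tau_k(K-u_k).
\end{equation}
\item Set $w_{t+1}=u_J$.
\end{enumerate}
An iteration uses one full gradient and $s=(J+1)b$ sampled data points.

For quadratic losses and $r=0$, the unconstrained minimizer of $M_0$ is the SSN iterate. In general, $M_k$ is the local objective of DANE \cite{dane}. The round $k=0$ already makes $G-G^\star$ small. It need not control the term $B(w^\star,\cdot)$ in \eqref{eq:energy}, because the losses may be very steep near a point with a good objective value. That term determines the sampling error of the next iteration, and the remaining rounds serve to reduce it.

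These rounds combine two earlier ideas. Recursive regularization \cite{allenzhu,foster} finds a small Euclidean gradient by solving logarithmically many localized problems. Contracting-point methods \cite{doikov} minimize over shrunken copies of a convex set. Localizing by shrunken copies of $K$ lets us work without choosing a norm.

\subsection{Our improved convergence bounds}

\begin{theorem}[Global Convergence]\label{thm:main}
Let $r=0$ and use uniform sampling. Let $w_0$ be arbitrary, let $E_0\ge\EM(w_0)$ be positive, and let $D,\kappa$ be valid at level $E_0$. Fix $\eps,\delta\in(0,\frac12]$ and an integer $T\ge1$. Suppose that
\begin{equation}\label{eq:b}
b\ \ge\ C\,\frac{D\log^2\kappa}{\eps^2}\Big(\log^4\frac{\kappa D}{\eps}+\log\frac T\delta\Big),
\end{equation}
which allows $s=\tilde O(D/\eps^2)$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
G(w_t)-G^\star\ \le\ \EM(w_t)\ \le\ \eps^tE_0\qquad\text{for all }t\le T .
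\end{equation}
On the same event, if $E_0\le c\,\EM(w_0)$, then
\begin{equation}\label{eq:distance}
\|\Delta_t\|\ \le\ \eps^{t/2}\sqrt{c\kappa}\;\|\Delta_0\|\qquad\text{for all }t\le T.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:theorems}.
\end{proof}

\begin{theorem}[Ridge Leverage Score Sampling]\label{thm:leverage}
Let $\bar\lambda_j>0$ bound $\lambda_j(w)$ on $\WM(E_0)$, and take $p_j$ proportional to $\bar\lambda_j$. Then Theorem~\ref{thm:main} holds with $D=\max\{1,\sum_j\bar\lambda_j\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:theorems}.
\end{proof}

\begin{remark}
The maximum of $\mu^\gamma\ed$ over $\WM(E_0)$ can be much larger than its value at $w^\star$. However, the proof for iteration $t$ only needs parameters valid at level $\eps^tE_0$. These sublevel sets shrink to $\{w^\star\}$, so the smallest admissible $D$ decreases to $\max\{1,\mu^\gamma(w^\star)\,\ed(w^\star)\}$.
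\end{remark}

The next result shows that one iteration cannot guarantee the same contraction with substantially fewer samples.

\begin{proposition}[Sample Size]\label{prop:samples}
Let $\eps\in(0,\frac1{20}]$ and $D\ge4$ be rational. There are two instances of \eqref{problem} with $r=0$ that share $n$, $\gamma$, $w_0$, $F(w_0)$, $g_0$, $H(w_0)$ and a bound $E_0\ge\EM(w_0)$, and that have the following properties.
\begin{enumerate}
\item Under uniform sampling, $D$ and $\kappa=2/\eps$ are valid at every level.
\item Let a rule compute $w_1$ from the shared quantities and at most $D/(3200\eps^2)$ uniformly drawn pairs $(x_j,l_j)$. Then on one of the two instances, $\EM(w_1)>\eps E_0$ with probability at least $\frac14$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:samples}.
\end{proof}

\subsection{Comparison with prior work}

\paragraph{Quadratic models.}
The results of \cite{li,less,niu} give their fast rates for non-quadratic losses only near $w^\star$. No better analysis of SSN can remove this restriction. We show this with a chain function of the kind used in \cite{arjevani}.

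\begin{proposition}\label{prop:chain}
For every even $d$ and every multiple $n$ of $d$, there is an instance with $r=0$ and a Lipschitz Hessian such that, under uniform sampling, $D=d$ and $\kappa=1+800d^2$ are valid at every level. On this instance, SSN started at $w_0=0$ satisfies $\|\Delta_t\|\ge\frac25\|\Delta_0\|$ for all $t\le d/2$, whatever the subsamples and step sizes.
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:chain}.
\end{proof}

On this instance, reducing the error by a factor of three takes SSN $\Omega(\sqrt\kappa)$ iterations. SSBN with $E_0=\|g_0\|^2/\gamma$ takes $O(\log\kappa)$.

\paragraph{Global rates for restricted losses.}
For generalized self-concordant losses with parameter $R$, Marteau-Ferey, Bach and Rudi \cite{marteau} use $\tilde O(1+R\|w^\star\|)$ subsampled Newton steps, and $R\|w^\star\|$ can be of order $\gamma^{-1/2}$. Ball acceleration \cite{carmon} lowers the exponent of $R\|w^\star\|$ to $2/3$. The rates in \cite{karimireddy,promise} depend polynomially on how much the Hessian varies. Theorem~\ref{thm:main} has none of these factors in its iteration count.

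\paragraph{Variance reduction.}
Suppose a fixed matrix $P$ satisfies $P\preceq H(w)$ and $\nabla^2f_j(w)\preceq\kappa_PP$ for all $w$ and $j$. The standard bound for SVRG \cite{svrg} preconditioned by $P$ asks for at least order $\kappa_P$ samples per full gradient. By \eqref{eq:relative}, $D=\max\{1,\kappa_P\}$ is valid. Up to logarithms, SSBN therefore matches this sample count for the best $P$, without knowing $P$. It can be far better: for $d=1$ and identical data points, $D=1$, whereas $\kappa_P$ can be arbitrarily large.

\paragraph{Sparsified divergences.}
The closest technique is that of Jambulapati, Lee, Liu and Sidford \cite{jlls}. They sparsify the Bregman divergence to $\tilde O(d)$ terms by importance sampling, and then apply iterative refinement. They require the divergence of each loss to be nearly symmetric, to grow at most quadratically, and to grow at least like a power greater than one. For such losses their method needs no bound on $D$, so neither result contains the other. Ours allows uniform sampling, $s<d$, and divergences that are one-sided or that grow linearly or exponentially.

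\paragraph{Uniform Hessian approximation.}
Statistical preconditioning \cite{spag,even} compares $\nabla^2F_S(w)$ with $H(w)$ at all points of a region simultaneously. A comparison within a factor of two can require a sample size quadratic in $D$.

\begin{proposition}\label{prop:uniform}
For every even $d$ there is an instance with $\mu^\gamma(w)\,\ed(w)\le D:=2d$ for all $w$, and with the following property. For a uniform batch of size $b\le D^2/320$, with probability at least $\frac12$, the relation $\frac12H(w)\preceq\nabla^2F_S(w)\preceq2H(w)$ fails at some $w\in\{0,1\}^d$.
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:uniform}.
\end{proof}

Our analysis avoids this obstacle by approximating $B(\cdot,z)$ for one center $z$ at a time.

\section{Distributed Newton-Type Method}\label{sec:dist}

\subsection{Motivation and algorithm description}

As in GIANT \cite{giant}, let the data be split uniformly at random into $m$ parts of size $n/m$, one for each machine. The aim is to communicate as rarely as possible. Machine~1 acts as the driver. It broadcasts $w_t$, collects the local gradients, and carries out the rest of the SSBN iteration on its own data. Appendix~\ref{ap:dist} describes how it forms the batches.

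\subsection{Our improved convergence bounds}

\begin{theorem}[Global Convergence]\label{thm:dist}
In the setting of Theorem~\ref{thm:main}, suppose that $n/m\ge Ts$. Then \eqref{eq:rate} holds with probability at least $1-\delta$ over the partition and the driver's randomness. Each iteration uses one broadcast and one aggregation of a vector in $\RB^d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:dist}.
\end{proof}

With $\eps=\frac12$, a gap of $\xi E_0$ is reached in $\lceil\log_2(1/\xi)\rceil$ iterations, using $\tilde O(D\log(1/\xi))$ data points per machine.

\subsection{Comparison with prior work}

The bounds for GIANT in \cite{giant,li} benefit from averaging and depend better on $\eps$, but they are global only for quadratic losses. For non-quadratic losses with Lipschitz $l_j''$ and bounded features, Hendrikx et al.\ \cite{spag} obtain a rate governed by a relative condition number of $1+\tilde O(\gamma^{-1}\sqrt{m/n})$. The hidden constant depends on the feature norms and the diameter of the domain. Sharper bounds are available for sub-Gaussian features \cite{spag,even}. Theorem~\ref{thm:dist} makes no distributional assumption on the features, and apart from logarithms it depends on $\gamma$ only through $D$.

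\section{Sub-Sampled Proximal Bregman--Newton}\label{sec:prox}

\subsection{Algorithm description}

For non-smooth $r$ we run \eqref{eq:K} and \eqref{eq:model} as written, starting from any $w_0\in\operatorname{dom}r$. This covers the $\ell_1$ penalty and closed convex constraints.

\subsection{Our improved convergence bounds}

\begin{theorem}\label{thm:prox}
For every proper closed convex $r$, the guarantee \eqref{eq:rate} holds under the remaining hypotheses of Theorem~\ref{thm:main}, \ref{thm:leverage} or \ref{thm:dist}. In particular, $\|\Delta_t\|\le\eps^{t/2}\sqrt{E_0/\gamma}$.
\end{theorem}

\begin{proof}
See Appendices~\ref{ap:theorems} and \ref{ap:dist}.
\end{proof}

\subsection{Comparison with prior work}

For subsampled proximal Newton, Liu et al.\ \cite{liu} use $\tilde O(d/\eps^2)$ samples, and \cite{li} reduces this to $\tilde O(\mu^\gamma\ed/\eps^2)$. For non-quadratic losses, both fast rates are local. Theorem~\ref{thm:prox} is global. Also, $\WM(E)\subseteq\operatorname{dom}r$, so under a constraint only feasible points contribute to $D$.

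\section{Inexactly Solving the Subproblems}\label{sec:inexact}

Each subproblem \eqref{eq:model} is a convex program involving $2b$ data points. Moderate accuracy is enough.

\begin{corollary}\label{cor:inexact}
Theorems~\ref{thm:main}, \ref{thm:leverage}, \ref{thm:dist} and \ref{thm:prox} remain true if $u_{k+1}$ is any point of $K_k$, chosen before later batches are drawn, such that
\begin{equation}\label{eq:inexact}
M_k(u_{k+1})\le\min_{K_k}M_k+\eta E\tau_k .
\end{equation}
Suppose moreover that $r=0$ and that \eqref{eq:valid} holds on all of $\RB^d$ with $\alpha=\gamma$. Then, on the event \eqref{eq:rate}, an iteration can be carried out with one full gradient and $O(s^2d)+\operatorname{poly}(s)$ further operations, where an evaluation of $l_j$ or $l_j'$ counts as one operation.
\end{corollary}

\begin{proof}
See Appendix~\ref{ap:inexact}.
\end{proof}

\section{Conclusion}

A bound on the ridge leverage scores over a sublevel set is enough for a global linear rate that does not depend on the condition number. This holds for all convex losses in \eqref{problem}, with a sample size nearly linear in the bound. We have not tried to optimize the logarithmic factors or the subproblem solver, and the method needs the bounds $E_0$, $D$ and $\kappa$ as inputs. Proposition~\ref{prop:samples} concerns a single iteration, so it leaves open whether the exponent $t/2$ in \eqref{eq:distance} can be improved over many iterations.

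\appendix

\section{Random Sampling for Bregman Approximation}

The following lemma takes the place of the spectral approximation used for quadratic losses.

\begin{lemma}[Bregman Approximation]\label{lem:sampling}
Let $D,\kappa$ be valid at level $E$. Fix $z\in\WM(E)$, $e>0$ and $\eta,\delta\in(0,\frac12]$. If
\[
b\ge C\,\frac D{\eta^2}\Big(\log^4\frac{\kappa D}\eta+\log\frac1\delta\Big),
\]
then with probability at least $1-\delta$,
\begin{equation}\label{eq:accurate}
|B_S(u,z)-B(u,z)|\le\eta e\qquad\text{for all }u\in\WM(E)\text{ with }B(u,z)\le e .
\end{equation}
\end{lemma}

When \eqref{eq:accurate} holds, we call $S$ \emph{accurate at $(z,e)$}. The proof has three parts. We first average dilations of the divergence to obtain a convex potential with logarithmic range. We then use the potential to bound covering numbers, and we finish by chaining.

\subsection{A potential built from dilations}

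For $\theta\in(0,1]$ and $\tau\in(0,1)$, let
\[
\nu(\tau)=\frac1{\tau^2(1-\tau+\theta\tau)} .
\]

\begin{lemma}[Scalar Inequality]\label{lem:scalar}
Let $\varphi:\RB\to\RB$ be convex and $C^2$, with $\varphi(0)=\varphi'(0)=0$. For all $a_1,a_2\in\RB$,
\[
\Big(\sqrt{\varphi(a_1)}-\sqrt{\varphi(a_2)}\Big)^2
\le4\int_0^1B_\varphi(\tau a_1,\tau a_2)\,\nu(\tau)\,d\tau+\theta\big(B_\varphi(0,a_1)+B_\varphi(0,a_2)\big).
\]
\end{lemma}

\begin{proof}
Write $[a,a']$ for the interval between $a$ and $a'$, in either order. Let $h_c(a)=(a-c)_+$ for $c>0$ and $h_c(a)=(c-a)_+$ for $c<0$. Taylor's formula gives
\[
\varphi(a)=\int_\RB h_c(a)\varphi''(c)\,dc,\qquad B_\varphi(a,a')=\int_{[a,a']}|a-c|\,\varphi''(c)\,dc .
\]
By the reverse triangle inequality in $L^2(\varphi''(c)\,dc)$,
\begin{equation}\label{eq:hellinger}
\Big(\sqrt{\varphi(a_1)}-\sqrt{\varphi(a_2)}\Big)^2\le\int_\RB\Big(\sqrt{h_c(a_1)}-\sqrt{h_c(a_2)}\Big)^2\varphi''(c)\,dc .
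\end{equation}
By Tonelli's theorem, the integral in the statement equals $\int_\RB I_c\,\varphi''(c)\,dc$, where
\[
I_c=\int_0^1|\tau a_1-c|\;\mathbf 1\{c\in[\tau a_1,\tau a_2]\}\,\nu(\tau)\,d\tau .
\]

Fix $c>0$; the case $c<0$ follows by reflection. Put $y_i=h_c(a_i)$ and $\bar y=\max\{y_1,y_2\}$. Substitute $\tau=c/(y+c)$ with $y>0$. Then
\[
\frac{|d\tau|}{\tau^2}=\frac{dy}c,\qquad 1-\tau+\theta\tau=\frac{y+\theta c}{y+c},\qquad|\tau a_1-c|=\frac{c\,|a_1-c-y|}{y+c}.
\]
The indicator becomes $\mathbf 1\{y\in[y_1,y_2]\}$, and $|a_1-c-y|\ge|y_1-y|$. Therefore
\[
I_c\ge\int_{[y_1,y_2]}\frac{|y_1-y|}{y+\theta c}\,dy\ge\frac{(y_1-y_2)^2}{2(\bar y+\theta c)} .
\]
If $\bar y\ge\theta c$, then $(\sqrt{y_1}-\sqrt{y_2})^2\le(y_1-y_2)^2/\bar y\le4I_c$. Otherwise $(\sqrt{y_1}-\sqrt{y_2})^2\le\bar y<\theta c$. Moreover, $\bar y=0$ unless $c\in[0,a_1]\cup[0,a_2]$. Thus for every $c\neq0$,
\[
\Big(\sqrt{h_c(a_1)}-\sqrt{h_c(a_2)}\Big)^2\le4I_c+\theta|c|\big(\mathbf 1\{c\in[0,a_1]\}+\mathbf 1\{c\in[0,a_2]\}\big).
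\]
Inserting this into \eqref{eq:hellinger} proves the lemma.
\end{proof}

In the setting of Lemma~\ref{lem:sampling}, define
\[
\Phi(v)=\frac{B(z+v,z)}e,\qquad\phi_j(v)=\frac{B_{f_j}(z+v,z)}e,\qquad V=\{v:\ z+v\in\WM(E),\ \Phi(v)\le1\}.
\]
The set $V$ is compact and convex, and it contains $0$. We have $\phi_j(v)=\varphi_j(x_j^Tv)$ for a function $\varphi_j$ as in Lemma~\ref{lem:scalar}. Integrating \eqref{eq:relative} along segments gives, for $u,v\in V$,
\begin{equation}\label{eq:facts1}
B_{\phi_j}(u,v)\le D\,B_\Phi(u,v),\qquad\text{and in particular}\qquad0\le\phi_j(v)\le D .
\end{equation}
By \eqref{eq:valid}, $B_\Phi(u,v)$ lies between $\alpha\|u-v\|^2/(2e)$ and $\kappa$ times that quantity. Together with convexity, this gives, for $v\in V$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:facts2}
B_\Phi(0,v)\le\kappa,\qquad\Phi(\tau v)\le\min\{\tau,\kappa\tau^2\}.
\end{equation}

Set $\rho_*=\eta/400$ and $\theta=\rho_*^2/(2D\kappa)$, and define the potential
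\[
\Psi(v)=\int_0^1\Phi(\tau v)\,\nu(\tau)\,d\tau .
\]
The function $\Phi$ is $C^2$ with $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and $\nu(\tau)\le1/(\theta\tau^2)$. Hence $\Psi$ is finite and convex, and we may differentiate under the integral. In particular, $B_\Psi(u,v)=\int_0^1B_\Phi(\tau u,\tau v)\nu(\tau)\,d\tau$. Lemma~\ref{lem:scalar}, \eqref{eq:facts1} and \eqref{eq:facts2} now yield
\begin{equation}\label{eq:potential}
\Big(\sqrt{\phi_j(u)}-\sqrt{\phi_j(v)}\Big)^2\le4D\,B_\Psi(u,v)+\rho_*^2\qquad(u,v\in V,\ j\in[n]).
\end{equation}
To bound the range of $\Psi$ on $V$, split the integral at $\frac12$ and use \eqref{eq:facts2}:
\begin{equation}\label{eq:range}
0\le\Psi(v)\le2\int_0^{1/2}\min\Big\{\frac1\tau,\kappa\Big\}d\tau+2\int_{1/2}^1\frac{d\tau}{1-\tau+\theta/2}\le\Lambda:=2+2\log\kappa+2\log\Big(1+\frac1\theta\Big).
\end{equation}

\subsection{Covering numbers}

Fix a batch $S$, and define a pseudometric on $V$ by
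\[
\dist(u,v)=\max_{j\in S}\Big|\sqrt{\phi_j(u)}-\sqrt{\phi_j(v)}\Big| .
\]
Put $L_b=\log(5b\sqrt D/\rho_*)$. The next proof is a mistake-bound argument in the spirit of \cite{zhang}, with $\Psi$ as the potential.

\begin{lemma}[Covering]\label{lem:cover}
For every $\rho\in[\rho_*,\sqrt D]$ there is a set $\NM\subseteq V$ with $\log|\NM|\le2D\Lambda L_b/\rho^2$ such that each $u\in V$ is within distance $3\rho$ of $\NM$.
\end{lemma}

\begin{proof}
The function $q_j(v)=\operatorname{sign}(x_j^Tv)\sqrt{\phi_j(v)}$ is a continuous nondecreasing function of $x_j^Tv$. So each \emph{cell}
\[
\{v\in V:\ a\rho\le q_j(v)\le(a+1)\rho\},\qquad j\in S,\ a\in\mathbb Z,
\]
is compact and convex. Since $|q_j|\le\sqrt D$ on $V$, at most $4b\sqrt D/\rho$ cells are nonempty. For each nonempty intersection of cells, including $V$ itself, fix a minimizer of $\Psi$ on it. Let $\NM$ consist of the minimizers attached to intersections of at most $2D\Lambda/\rho^2$ cells. Then $|\NM|\le(1+4b\sqrt D/\rho)^{2D\Lambda/\rho^2}$, which gives the size bound.

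Given $u\in V$, start from $V_0=V$, and let $v_i$ denote the minimizer attached to $V_i$. Stop if $\dist(u,v_i)\le3\rho$. Otherwise choose $j\in S$ that attains this distance, and let $V_{i+1}$ be the intersection of $V_i$ with a cell of index $j$ containing $u$. All the sets $V_i$ contain $u$.

Since $v_{i+1}$ and $u$ share a cell of index $j$, we have $|\sqrt{\phi_j(v_{i+1})}-\sqrt{\phi_j(v_i)}|>2\rho$. Since $v_i$ minimizes $\Psi$ on the convex set $V_i$, which contains $v_{i+1}$, inequality \eqref{eq:potential} gives
\[
\Psi(v_{i+1})-\Psi(v_i)\ge B_\Psi(v_{i+1},v_i)\ge\frac{4\rho^2-\rho_*^2}{4D}\ge\frac{\rho^2}{2D}.
\]
By \eqref{eq:range}, the process stops after at most $2D\Lambda/\rho^2$ steps. Its last point belongs to $\NM$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sampling}}

The ridge terms of $B_S$ and $B$ cancel, so we must show that $Z\le\eta$, where
\[
Z=\sup_{v\in V}\Big|\frac1b\sum_{j\in S}\phi_j(v)-\sum_{j=1}^np_j\phi_j(v)\Big| .
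\]
By continuity, the supremum may be taken over a countable dense subset of $V$. Note that $\sum_jp_j\phi_j\le\Phi\le1$ on $V$, and that $Z\le D$.

\paragraph{Expectation.}
We use chaining and a self-bounding step as in \cite{rudelson}. Attach an independent random sign $\xi_j$ to each draw, and put $Y(v)=\frac1b\sum_{j\in S}\xi_j\phi_j(v)$. Symmetrization gives $\EB Z\le2\,\EB\sup_V|Y|$.

Condition on $S$, and let $R^2=\sup_V\frac1b\sum_{j\in S}\phi_j$, so that $R^2\le1+Z$. Factoring a difference of squares gives
\begin{equation}\label{eq:increment}
\Big(\frac1b\sum_{j\in S}\big(\phi_j(u)-\phi_j(v)\big)^2\Big)^{1/2}\le2R\,\dist(u,v).
\end{equation}
Let $\rho_i=2^{-i}\sqrt D$, and let $N$ be the largest index with $\rho_N\ge\rho_*$. Take $\NM_0=\{0\}$. For $1\le i\le N$, take $\NM_i$ from Lemma~\ref{lem:cover} at scale $\rho_i$. For each $v\in V$, choose $\pi_iv\in\NM_i$ within distance $3\rho_i$ of $v$. Since $Y(0)=0$,
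\[
Y(v)=\big(Y(v)-Y(\pi_Nv)\big)+\sum_{i=1}^N\big(Y(\pi_iv)-Y(\pi_{i-1}v)\big).
\]

By \eqref{eq:increment} and Cauchy--Schwarz, the first term has absolute value at most $6R\rho_N\le12R\rho_*$. In the $i$-th summand the two points are within distance $9\rho_i$, so the summand is sub-Gaussian with parameter $18R\rho_i/\sqrt b$. As $v$ varies, at most $|\NM_i||\NM_{i-1}|$ pairs occur, and $\log(2|\NM_i||\NM_{i-1}|)\le4D\Lambda L_b/\rho_i^2$. The expected largest absolute value of the $i$-th summand is therefore at most
\[
\frac{18R\rho_i}{\sqrt b}\sqrt{\frac{8D\Lambda L_b}{\rho_i^2}}\le51R\sqrt{\frac{D\Lambda L_b}b}.
\]
It follows that
\[
\EB Z\le\beta\,\EB R\le\beta(1+\EB Z),\qquad\beta=24\rho_*+102N\sqrt{\frac{D\Lambda L_b}b}.
\]
Both $N$ and $\Lambda$ are $O(\log(\kappa D/\eta))$. The ratio $L_b/b$ decreases in $b$, and at $b=CD\eta^{-2}\log^4(\kappa D/\eta)$ we have $L_b=O(\log C+\log(\kappa D/\eta))$. For large $C$ this gives $\beta\le\eta/8$, and hence $\EB Z\le\eta/7$.

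\paragraph{Deviation.}
We use Bousquet's inequality \cite{bousquet} in the following form. Consider a countable class of centered functions, bounded by $M$ in absolute value and with variances at most $\sigma^2$. Let $Z$ be the supremum of the absolute empirical means over $b$ independent, identically distributed draws. Then with probability at least $1-\exp(-x)$,
\[
Z\le\EB Z+\sqrt{\frac{2x(\sigma^2+2M\,\EB Z)}b}+\frac{Mx}{3b}.
\]
Here $0\le\phi_j(v)\le D$ and the mean of $\phi_j(v)$ is at most $1$, so we may take $M=\sigma^2=D$. With $x=\log(1/\delta)$ and $C$ large, we obtain $Z\le\eta/7+2\sqrt{Dx/b}+Dx/(3b)\le\eta$. \qed

\section{Convergence of SSBN}

This appendix treats a general regularizer $r$, general probabilities $p$, and the inexact condition \eqref{eq:inexact} together. We use the standard fact that a closed convex function is continuous on every segment contained in its domain.

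\subsection{Two deterministic lemmas}

\begin{lemma}[Slope and Divergence]\label{lem:slope}
Let $z,v\in\operatorname{dom}r$. If $G(z+\beta(v-z))\ge G(z)-\omega\beta$ for all $\beta\in[0,1]$, then $B(v,z)\le G(v)-G(z)+\omega$.
\end{lemma}

\begin{proof}
Convexity of $r$ gives $F(z+\beta(v-z))-F(z)+\beta(r(v)-r(z))\ge-\omega\beta$. Divide by $\beta$ and let $\beta\downarrow0$. This yields $-\nabla F(z)^T(v-z)\le r(v)-r(z)+\omega$. Now add $F(v)-F(z)$ to both sides.
\end{proof}

\begin{lemma}[Shrunken Copies]\label{lem:shrink}
Let $K\subseteq\operatorname{dom}r$ be compact and convex. Let $u\in K$, $\tau\in(0,1]$ and $\omega\ge0$. Put $K'=u+\tau(K-u)$ and $G'=\min_{K'}G$. Suppose that $\tau=1$ or that $G(u)\le G'+\omega\tau$. Then
\[
G(y+\beta(v-y))\ge G'-\omega\beta\qquad\text{for all }y\in K',\ v\in K,\ \beta\in[0,1].
\]
\end{lemma}

\begin{proof}
If $\tau=1$, then $K'=K$ and the claim is immediate. Otherwise write $y=(1-\tau)u+\tau v'$ with $v'\in K$, and let $x=y+\beta(v-y)$. Then $x=u+\bar\tau(\bar v-u)$, where
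\[
\bar\tau=\tau+\beta(1-\tau),\qquad\bar v=\frac{(1-\beta)\tau v'+\beta v}{\bar\tau}\in K .
\]
The point $u+\frac\tau{\bar\tau}(x-u)=u+\tau(\bar v-u)$ lies in $K'$. By convexity,
\[
G'\le\Big(1-\frac\tau{\bar\tau}\Big)(G'+\omega\tau)+\frac\tau{\bar\tau}\,G(x).
\]
Rearranging gives $G(x)\ge G'-\omega(\bar\tau-\tau)\ge G'-\omega\beta$.
\end{proof}

\subsection{Analysis of one iteration}

\begin{lemma}[Error Recursion]\label{lem:step}
Suppose that $\EM(w)\le E$, that $D,\kappa$ are valid at level $E$, and that $b$ satisfies \eqref{eq:b}. If the subproblems are solved to the accuracy \eqref{eq:inexact}, then $\EM(u_J)\le\eps E$ with probability at least $1-\delta/T$.
\end{lemma}

\begin{proof}
By \eqref{eq:b}, Lemma~\ref{lem:sampling} applies with $\eta=\eps/(96J)\le1/192$ and failure probability $\delta/(4JT)$. We invoke it at most $1+3J\le4J$ times. Each time, the center and the level are determined before the batch in question is drawn. By conditioning and a union bound, all invocations succeed with probability at least $1-\delta/T$, and we argue on this event.

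\paragraph{The trust region.}
Both $w$ and $w^\star$ lie in $\WM(E)$. Invoke Lemma~\ref{lem:sampling} to make $S$ accurate at $(w,4E)$. Put
\[
Q(u)=G(u)-G^\star+B(u,w),
\]
and let $\tilde Q(u)$ be the left side of the inequality in \eqref{eq:K}. Then
\[
\tilde Q(u)=Q(u)-Q(w)+2\big(B_S(u,w)-B(u,w)\big).
\]
By \eqref{eq:energy}, both $Q(w)$ and $Q(w^\star)$ lie in $[0,E]$. The function $\tilde Q$ is closed and strongly convex, with $\tilde Q(w)=0$. So $K$ is a compact convex subset of $\operatorname{dom}r$ that contains $w$. It also contains $w^\star$, because $\tilde Q(w^\star)\le E+8\eta E\le2E$.

Suppose some point of $K$ has $Q\ge4E$. The segment joining it to $w$ then contains a point $u\in K$ with $Q(u)=4E$. This point lies in $\WM(E)$ and has $B(u,w)\le4E$. Hence $\tilde Q(u)\ge3E-8\eta E>2E$, which is impossible. We conclude that
\begin{equation}\label{eq:region}
w^\star\in K\subseteq\WM(E),\qquad B(v,w)\le4E\quad\text{for all }v\in K .
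\end{equation}

\paragraph{The invariant.}
Define $K_k$ by \eqref{eq:model} for $0\le k\le J$. By convexity, all these sets lie in $K$. Let $z_k$ be the minimizer of $G$ on $K_k$, and put $\omega_k=48k\eta E\le\eps E/2$. We prove by induction that
\begin{equation}\label{eq:invariant}
G(u_k)\le G(z_k)+\omega_k\tau_k\qquad(1\le k\le J).
\end{equation}
Fix $k<J$, and assume \eqref{eq:invariant} for this $k$ if $k\ge1$. Since $\tau_0=1$, Lemma~\ref{lem:shrink} applies in either case:
\begin{equation}\label{eq:slope}
G(y+\beta(v-y))\ge G(z_k)-\omega_k\beta\qquad(y\in K_k,\ v\in K,\ \beta\in[0,1]).
\end{equation}
Take $y=z_k$ and apply Lemma~\ref{lem:slope}. Using \eqref{eq:region}, we get
\begin{equation}\label{eq:second}
B(v,z_k)\le G(v)-G(z_k)+\omega_k\le5E\qquad(v\in K).
\end{equation}
Since $z_k$ minimizes $G$ on $K_k$, Lemma~\ref{lem:slope} with $\omega=0$ also gives
\begin{equation}\label{eq:third}
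B(u,z_k)\le G(u)-G(z_k)\qquad(u\in K_k).
\end{equation}

\paragraph{The model error.}
The point $z_k\in\WM(E)$ is determined before $S_k$ is drawn. Put $e_k=24\eta E\tau_k$, and invoke Lemma~\ref{lem:sampling} three times to make $S_k$ accurate at $(w,4E)$, $(z_k,5E)$ and $(z_k,e_k)$. Write $\err=B_{S_k}-B$ and
\[
A(u)=\err(u,w)-\err(u,z_k).
\]
The two terms are Bregman divergences of the same function $F_{S_k}-F$, so $A$ is affine. By \eqref{eq:region} and \eqref{eq:second}, $|A|\le9\eta E$ on $K$. As $K_k$ is a copy of $K$ scaled by $\tau_k$,
\begin{equation}\label{eq:affine}
|A(u)-A(z_k)|\le18\eta E\tau_k\qquad(u\in K_k).
\end{equation}
Also, $M_k(u)=G(u)-F(w)+\err(u,w)$, and so
\[
M_k(u)-M_k(z_k)=G(u)-G(z_k)+A(u)-A(z_k)+\err(u,z_k).
\]

Suppose that $G(u_{k+1})>G(z_k)+e_k$. Then some $u$ on the segment from $z_k$ to $u_{k+1}$ has $G(u)=G(z_k)+e_k$. By \eqref{eq:third}, $B(u,z_k)\le e_k$, so $|\err(u,z_k)|\le\eta e_k$. Together with \eqref{eq:affine}, this gives
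\[
M_k(u)-M_k(z_k)\ge(24-18-24\eta)\,\eta E\tau_k>\eta E\tau_k .
\]
But \eqref{eq:inexact} and convexity give $M_k\le M_k(z_k)+\eta E\tau_k$ on the whole segment. This contradiction shows that
\[
G(u_{k+1})\le G(z_k)+e_k=G(z_k)+48\eta E\tau_{k+1}.
\]
Finally, \eqref{eq:slope} with $y=u_{k+1}$ and $\beta=\tau_{k+1}$ gives $G(z_{k+1})\ge G(z_k)-\omega_k\tau_{k+1}$. The last two inequalities prove \eqref{eq:invariant} for $k+1$.

\paragraph{The last point.}
Write $u=u_J$ and $\tau=\tau_J\le1/\kappa$. By \eqref{eq:region}, $u+\tau(w^\star-u)\in K_J$, and the segment from $u$ to $w^\star$ lies in $\WM(E)$. Thus \eqref{eq:energylower} and \eqref{eq:valid} give $\alpha\|u-w^\star\|^2\le\EM(u)$. Using \eqref{eq:invariant}, the upper bound on $H$, and convexity of $r$, we obtain
\[
G(u)-\omega_J\tau\le G\big(u+\tau(w^\star-u)\big)\le G(u)-\tau\EM(u)+\frac{\kappa\alpha\tau^2}2\|u-w^\star\|^2\le G(u)-\frac\tau2\EM(u).
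\]
Therefore $\EM(u_J)\le2\omega_J=\eps E$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main}, \ref{thm:leverage} and \ref{thm:prox}}\label{ap:theorems}

Parameters that are valid at level $E_0$ are valid at every smaller level. Apply Lemma~\ref{lem:step} for $t=0,\dots,T-1$, each time conditionally on the past. A union bound proves \eqref{eq:rate} for every $r$ and every $p$. The distance bound in Theorem~\ref{thm:prox} follows from \eqref{eq:energylower}.

If $r=0$, then $\EM(w_0)=B(w_0,w^\star)+B(w^\star,w_0)\le\kappa\alpha\|\Delta_0\|^2$. Since $w_t\in\WM(E_0)$, we also have $\alpha\|\Delta_t\|^2\le\EM(w_t)$. These two bounds and \eqref{eq:rate} give \eqref{eq:distance}.

For Theorem~\ref{thm:leverage}, note that $\lambda_j(w)/p_j\le\sum_i\bar\lambda_i$ on $\WM(E_0)$, so the stated $D$ is valid. \qed

\section{Convergence of the Distributed Method}\label{ap:dist}

The driver puts its indices in random order. They are then distributed as the first $n/m$ entries of a uniformly random permutation of $[n]$. Suppose that $a$ distinct indices have been drawn so far. With probability $a/n$, the driver returns one of them, chosen uniformly. Otherwise it returns the next unused index on its list.

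Conditionally on the earlier draws, each old index is returned with probability $1/n$. Each new index is returned with probability $(1-a/n)/(n-a)=1/n$. The draws are therefore independent and uniform on $[n]$. The list suffices for all $Ts\le n/m$ draws. The function $\nabla F$ does not depend on the partition, so the iterates have the same distribution as those of SSBN. This proves Theorem~\ref{thm:dist}, for every $r$. \qed

\section{Proofs of the Lower Bounds}

Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'=1$ on $[1,\infty)$, and $\chi''\le2$.

\subsection{Proof of Proposition~\ref{prop:samples}}\label{ap:samples}

Let $d=1$, $x_j=1$ and $w_0=0$. Put $q=2/D\le\frac12$, $a=10\eps\le\frac12$, $\gamma=aq/6$ and $E_0=4q$. For $\sigma=\pm1$, instance $\sigma$ uses the three losses
\[
-qy+\chi(y),\qquad-qy+\chi(y-3),\qquad-qy
\]
in proportions $q(1+\sigma a)$, $q(1-\sigma a)$ and $1-2q$. Choose $n$ so that the corresponding counts are integers. Both instances have $F(0)=0$, $F'(0)=-q$ and $F''(0)=\gamma$. Moreover,
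\[
\frac{l_j''}{F''}\le\frac1{q(1-a)}\le D,\qquad1\le\frac{F''}\gamma\le1+\frac{3q}\gamma\le\frac2\eps ,
\]
which proves the first claim.

On $[1,3]$ we have $F'(w)=\sigma aq+\gamma w$, and $F'(4)>0$. Recall that $\EM(w)=F'(w)(w-w^\star)$.
\begin{itemize}
\item If $\sigma=1$, then $w^\star\in(0,1)$, and $\EM(w)\ge aq$ for $w\ge2$.
\item If $\sigma=-1$, then $w^\star\in(3,4)$, and $\EM(w)\ge aq/2$ for $w<2$.
\end{itemize}
In both cases $\EM(0)=qw^\star\le E_0$. Also $aq/2>\eps E_0$.

The Kullback--Leibler divergence between single draws from the two instances is
\[
2qa\log\frac{1+a}{1-a}\le8qa^2=\frac{1600\eps^2}D .
\]
For the whole sample it is at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence $\mathbb P_{+1}(w_1\ge2)+\mathbb P_{-1}(w_1<2)\ge\frac12$, which proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}\label{ap:chain}

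Define $l$ by $l(0)=l'(0)=0$ and $l''(y)=\min\{1,d|y|\}$. Write $w^{(i)}$ for the $i$-th coordinate of $w$, and let $w^{(0)}=1$ be a constant. Take
\[
F(w)=\frac1d\sum_{i=1}^dl\big(w^{(i-1)}-w^{(i)}\big)+\frac\gamma2\|w\|^2,\qquad\gamma=\frac1{200d^3},
\]
with each of the $d$ losses repeated $n/d$ times. Then $\nabla^2f_j\preceq dH$ and $\gamma I\preceq H\preceq(4/d+\gamma)I$, which gives the stated parameters.

Suppose some coordinate of $w$ differs from $1$ by at least $\frac14$. Then the absolute values of the $d$ arguments of $l$ sum to at least $\frac14$. Since $l$ is even and convex, Jensen's inequality gives $F(w)\ge l(1/(4d))=1/(384d^2)$. The all-ones vector has the smaller value $1/(400d^2)$. So all coordinates of $w^\star$ lie in $(\frac34,\frac54)$.

Suppose next that $w_t$ is supported on the first $t$ coordinates. The terms with $i\ge t+2$ then have zero first and second derivatives. Thus $g_t$ is supported on the first $t+1$ coordinates, and every subsampled Hessian leaves that coordinate subspace invariant. By induction, $w_t$ is supported on the first $t$ coordinates for all $t$. For $t\le d/2$,
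\[
\|\Delta_t\|^2\ge\frac d2\cdot\frac9{16}\ge\frac9{50}\|\Delta_0\|^2\ge\frac4{25}\|\Delta_0\|^2 ,
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}\label{ap:uniform}

Let $d=2h$ and $\gamma=1/h^2$. For each $(i,k)\in[h]^2$, take two data points with feature $(e_i,e_k)\in\RB^h\times\RB^h$, where $e_i$ is the $i$-th basis vector. Let their losses have second derivatives $\chi'$ and $1-\chi'$. Then $H=\frac1{2h^2}\sum_xxx^T+\gamma I$ is constant, where the sum runs over the $h^2$ distinct features. By symmetry, $x^TH^{-1}x$ is the same for all of them. Taking a trace shows that this value is at most $2d$. Hence $\mu^\gamma\ed\le2d$ everywhere.

The hypothesis on $b$ says that $f:=2b/h^2\le\frac1{10}$. Call a draw \emph{repeated} if another draw has the same pair $(i,k)$. Each draw is repeated with probability at most $b/h^2$. By Markov's inequality, with probability at least $\frac12$, at most a fraction $f$ of the draws are repeated. On this event, some first index $i$ occurs in $N\ge1$ draws, of which at most $fN$ are repeated.

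The unrepeated draws with first index $i$ have distinct second indices. We can therefore choose $y\in\{0,1\}^h$ so that all of them have second derivative $0$ at $w=(0,y)$. At $w'=(0,\mathbf 1-y)$ they all have second derivative $1$. Since $\gamma=f/(2b)$,
\[
\big(\nabla^2F_S(w)\big)_{ii}\le\frac{3fN}{2b},\qquad\big(\nabla^2F_S(w')\big)_{ii}\ge\frac{(1-f)N}b .
\]
These entries differ by a factor of at least $6$. They cannot both lie in $[\frac12H_{ii},2H_{ii}]$. \qed

\section{Inexact Solution to the Subproblems}\label{ap:inexact}

Lemma~\ref{lem:step} was proved under \eqref{eq:inexact}, which gives the first part of Corollary~\ref{cor:inexact}.

For the cost, let $U_k$ be the span of $g$ and the features in $S,S_0,\dots,S_k$. It has dimension at most $s+1$. Nested orthonormal bases of these subspaces, and the coordinates of the features in them, can be computed in $O(s^2d)$ operations. Assume inductively that $u_k\in w+U_k$. Orthogonal projection onto $w+U_k$ fixes $u_k$ and increases neither $M_k$ nor $\tilde Q$. It therefore maps $K_k$ into itself, and we may solve \eqref{eq:model} within $w+U_k$.

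Co-coercivity of $\nabla F$ gives $\|g\|^2\le\kappa\gamma\,\EM(w)\le\kappa\gamma E$. Every batch satisfies $\gamma I\preceq\nabla^2F_S\preceq2D\kappa\gamma I$. Consequently $K$ contains the ball around $w$ of radius $\sqrt{E/(2D\kappa\gamma)}$, and it lies in the ball around $w$ of radius $2\sqrt{\kappa E/\gamma}$. The set $K_k$ has the same ratio of outer to inner radius, and $|M_k|\le6D\kappa^2E$ on it.

In dimension $N$, the ellipsoid method reaches accuracy $\xi$ in $O(N^2\log(aM/\xi))$ steps, where $a$ is the ratio of the radii and $M$ bounds the absolute value of the objective \cite[Section~2.2]{bubeck}. Here $\xi=\eta E\tau_k\ge\eta E/\kappa$, so $O(s^2\log(\kappa D/\eps))$ steps suffice. Each step costs $\operatorname{poly}(s)$ operations. There are $J\le s$ subproblems, and $\log(\kappa D/\eps)\le s$ by \eqref{eq:b}. The stated cost follows. \qed

\end{document}
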